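# Three samples and no memory suffice for stochastic convex optimization with many expectation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic gradient methods for programs with expectation constraints either store a multiplier or a running average for each constraint, or draw batches of unbounded size. We show that neither is necessary. Our *echo method* stores only its iterate and draws three samples per iteration, whatever the accuracy and the number of constraints. For nonsmooth convex problems with a global error bound, its iterates at prescribed times converge almost surely to an optimal solution from any starting point, with polynomial complexity. The method ascends the cube of a constraint function and then descends it for the same length of time. This round trip nearly restores feasible points and makes infeasible points nearly feasible. For a single constraint we also determine the cost of having no memory. Up to logarithmic factors, the best rate of a projected memoryless method with fixed batch size is $K^{-1/4}$, whereas one stored scalar gives $K^{-1/2}$.

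**Keywords:** Stochastic convex optimization, expectation constraints, memoryless methods, almost sure convergence, lower bounds.

## 1 Introduction

We study the stochastic convex program

$$\begin{array}{ll}\min\limits_{x\in\mathcal C} & f(x):=\mathbb E[F(x,\xi)]\\ \text{s.t.} & g_i(x):=\mathbb E[G_i(x,\xi)]\le 0,\quad i=1,\dots,p,\end{array}\tag{1.1}$$

where $\mathcal C\subset\mathbb R^n$ is compact and convex. A method may draw independent copies of $\xi$ and obtain the values $G_i(x,\xi)$ and measurable subgradients $F'(x,\xi)$ and $G_i'(x,\xi)$. We ask whether such a method needs to remember anything besides its iterate.

The question comes from the penalized stochastic gradient (PSG) method of Xiao [15]. Xiao notes that the natural direction $[G_i(x,\xi)]_+G_i'(x,\eta)$ is a biased subgradient of $\frac12[g_i(x)]_+^2$. Following [14], he replaces $G_i(x,\xi)$ by a running average, one for each constraint, and proves almost sure convergence under a global error bound. Such an average acts as a dual variable [12], and other methods store multipliers or queues explicitly [2, 16, 17].

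Methods that store no such quantity use more samples. The cooperative method of Lan and Zhou [6] and the barrier method of Usmanova et al. [11] use batches that grow with the accuracy. The debiased method of [4] uses a random batch of unbounded size. The obstruction is classical [5]. If $G_i(x,\xi)=\pm1$, the mean of any function of $m$ sampled values is a polynomial in $g_i(x)$. It cannot vanish for $g_i(x)\le0$ and be positive for $g_i(x)>0$.

Information can always be hidden in the digits of a real vector, so the question requires a restriction on the update. We call a method *memoryless with batch size $m$* if

$$x^{k+1}=\Pi_{\mathcal C}\Big(x^k-\sum_{r=1}^m\Big[a_{k,r}(Z^k)F'(x^k,\xi^k_r)+\sum_{i=1}^p b_{k,r,i}(Z^k)G_i'(x^k,\xi^k_r)\Big]\Big).\tag{1.2}$$

Here the samples are fresh, $Z^k=(G_i(x^k,\xi_r^k))_{i,r}$, and the weights are measurable functions fixed in advance. This form includes the Euclidean versions of Xiao's natural step and of the iteration in [6].

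We get around the obstruction by letting the weights change sign in time. Three samples give an unbiased estimate of $g^2g'$. Follow $\dot x=g^2g'$ for a long time, stopping if $g$ becomes so large that every sample reveals its sign. Then follow $\dot x=-g^2g'$ for the same time.

- A feasible point rises towards the level $g=0$, never crosses it, and returns to its starting position. This holds for nonsmooth $g$ too, because descent trajectories of a convex function are unique.
- An infeasible point escapes upwards and stalls. It then has time to spare in the descent, and ends near the level $g=0$.

We call this round trip an *echo*, after the spin echo of physics. It replaces the projection in an incremental scheme of the kind studied in [7, 13]. Multiplying independent samples to remove bias is a standard device; see, e.g., [1].

Our contributions are as follows. Firstly, we prove that the echo method converges almost surely with batch size three for every $p$, and that its complexity is polynomial in $p$ and the inverse accuracy. It has the form (1.2), applied to constraints modified outside $\mathcal C$ and with the projection postponed to the end of each cycle. We know of no earlier memoryless method for (1.1) with bounded batch size and such a guarantee. Secondly, for $p=1$ we give a method (1.2) with two samples and last-iterate error $\tilde O(K^{-1/4})$ after $K$ iterations. Thirdly, we show that no method (1.2) with fixed batch size improves this exponent, and that one sample is insufficient.

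Section 2 collects facts on subgradient flows. Section 3 analyzes the echo method. Section 4 treats a single constraint, with the longer proofs placed in the appendices.

### 1.1 Notations

The norm is Euclidean, $\Pi_S$ is the projection onto $S$, and $[t]_+=\max(t,0)$. The feasible set, solution set and optimal value of (1.1) are $\Phi$, $X^*$ and $f^*$. We write $f'(x)=\mathbb E[F'(x,\xi)]\in\partial f(x)$, and similarly for other expectations. The symbol $O(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

## 2 Preliminaries

Let $\phi:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz. The following facts are in [3, Theorems 3.1 and 3.2].

**Theorem 2.1.** *For each $y$, the inclusion $\dot x\in-\partial\phi(x)$ with $x(0)=y$ has a unique Lipschitz solution $\theta\mapsto S_\theta y$. Its speed equals $v(\theta):=\operatorname{dist}(0,\partial\phi(S_\theta y))\le1$ almost everywhere. The function $v$ is nonincreasing, and $\frac{d}{d\theta}\phi(S_\theta y)=-v(\theta)^2$ almost everywhere.*

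The next lemma allows the subgradient to be taken at either end of a step. It therefore applies both to a descent and to an ascent read backwards.

**Lemma 2.2.** *Let $z^0,\dots,z^N\in\mathbb R^n$, $\tau_l\in[0,\rho]$, $v^l\in\partial\phi(z^l)\cup\partial\phi(z^{l+1})$ and $\theta_l=\sum_{r<l}\tau_r$. Suppose that $\|z^l-z^0+\sum_{r<l}\tau_rv^r\|\le\rho$ for all $l\le N$. Then*

$$\|z^l-S_{\theta_l}z^0\|\le\rho+\sqrt{8\rho\theta_N},\qquad l=0,\dots,N.$$

*Proof.* Let $w(0)=z^0$ and $\dot w=-v^l$ on $(\theta_l,\theta_{l+1})$. On this interval $w$ is within $2\rho$ of both $z^l$ and $z^{l+1}$. Let $z$ be one of these points with $v^l\in\partial\phi(z)$, and let $u=-\frac d{d\theta}S_\theta z^0$. By monotonicity of $\partial\phi$,

$$\tfrac{d}{d\theta}\|w-S_\theta z^0\|^2=-2\langle v^l-u,w-S_\theta z^0\rangle\le-2\langle v^l-u,w-z\rangle\le8\rho .$$

Integrate and use $\|z^l-w(\theta_l)\|\le\rho$. □

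We also need a special case of the Robbins–Siegmund theorem [9].

**Theorem 2.3.** *Let $\{\zeta_j\}$ be nonnegative and adapted, with $\mathbb E[\zeta_{j+1}|\mathcal F_j]\le\zeta_j+b_j$ for summable constants $b_j\ge0$. Then $\{\zeta_j\}$ converges almost surely.*

## 3 The echo method for multiple expectation constraints

### 3.1 Assumptions, algorithmic framework and auxiliary lemmas

**Assumption 1.** *The set $\Phi$ is nonempty and $\operatorname{diam}\mathcal C\le1$. For every $\xi$, the functions $F(\cdot,\xi)$ and $G_i(\cdot,\xi)$ are convex and $1$-Lipschitz on $\mathbb R^n$, and $|G_i(\cdot,\xi)|\le1$ on $\mathcal C$.*

**Assumption 2.** *There is $\kappa\ge1$ such that $\operatorname{dist}(x,\Phi)\le\kappa\max_i[g_i(x)]_+$ for all $x\in\mathcal C$.*

The constants in Assumption 1 are normalizations, but the boundedness it requires is stronger than the moment conditions of [15]. Assumption 2 is the global error bound, and the method does not need to know $\kappa$.

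Put $d(x)=\operatorname{dist}(x,\mathcal C)$ and

$$\tilde G_i(x,\xi)=\tfrac14\big(G_i(x,\xi)+3d(x)\big),\qquad \tilde g_i(x)=\mathbb E[\tilde G_i(x,\xi)].$$

These functions are convex and $1$-Lipschitz, and $\tilde g_i=g_i/4$ on $\mathcal C$. As a subgradient of $d$ we use $(x-\Pi_{\mathcal C}x)/d(x)$ outside $\mathcal C$ and $0$ on $\mathcal C$. Since $|G_i(x,\xi)|\le1+d(x)$,

$$\tfrac14(2d(x)-1)\le\tilde G_i(x,\xi)\le\tfrac14(4d(x)+1).\tag{3.1}$$

---

**Algorithm 1: Echo method**

Choose $w^0\in\mathcal C$ and integers $T_j\ge2$. Every update uses fresh independent samples, and $Z_r=\tilde G_i(x,\xi_r)$ for $r=1,2$.

For $j=0,1,\dots$:

1. Set $T=T_j$, $N=T^{22}$, $\gamma=T/N$, $\nu=1/(2T)$ and $x=w^j$.
2. For $i=1,\dots,p$, perform the following echo.
   - Ascent: repeat $N$ times $\;x\leftarrow x+\gamma\,\mathbb 1_{\{Z_1\le2,\,Z_2\le2\}}(Z_1Z_2+\nu^2)\,\tilde G_i'(x,\xi_3)$.
   - Descent: repeat $N$ times $\;x\leftarrow x-\gamma\,(Z_1Z_2+\nu^2)\,\tilde G_i'(x,\xi_3)$.
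3. Set $z^j=x$ and $w^{j+1}=\Pi_{\mathcal C}\big(z^j-T^{-1}F'(z^j,\xi)\big)$.

---

All loop indices are fixed functions of the iteration count. Thus $x$ is the only quantity that depends on past samples.

**Lemma 3.1.** *Let Assumption 1 hold.*

(i) *All iterates lie in $\mathcal D=\{x:d(x)\le5\}$, and $|Z_1Z_2+\nu^2|\le30$ there.*

(ii) *The mean ascent step at $x\in\mathcal D$ is $\gamma\hat q(x)\tilde g_i'(x)$, and the mean descent step is $-\gamma q(x)\tilde g_i'(x)$. Here $q=\tilde g_i^2+\nu^2$ and $0\le\hat q\le q\le30$. Moreover, $\hat q(x)=q(x)$ whenever $\tilde g_i(x)<1/2$.*

*Proof.* The bound on the weight follows from (3.1). A step from $\mathcal D$ therefore has length at most $30\gamma\le1/2$, so only points with $d(x)>9/2$ could leave $\mathcal D$. At such a point $Z_1,Z_2>2$. An ascent step does not move. A descent step has a weight $W\in(0,30]$, and $\langle\tilde G_i',x-\Pi_{\mathcal C}x\rangle\ge d(x)/2$. The new squared distance to $\mathcal C$ is at most $d(x)^2-\gamma Wd(x)+\gamma^2W^2\le d(x)^2$. This proves (i).

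Independence gives the mean steps in (ii), with

$$\hat q=\big(\mathbb E[Z_1\mathbb 1_{\{Z_1\le2\}}]\big)^2+\nu^2\,\mathbb P(Z_1\le2)^2.$$

If $d(x)\le3/2$, then $Z_1\le2$ surely, so $\hat q=q$. Otherwise $Z_1>1/2$ surely, so $\hat q\le q$ and $\tilde g_i(x)\ge1/2$. □

The following lemma shows that an echo behaves like a projection.

**Lemma 3.2.** *Let Assumption 1 hold, and let $x^+$ be the result of the $i$-th echo started at $x\in\mathcal D$. With probability $1-O(T^{-2})$ there is a number $A\ge0$ such that*

$$\|x^+-u\|^2\le\|x-u\|^2-A+O(T^{-2})\quad\text{for all }u\in\Phi,\tag{3.2}$$

$$\|x^+-x\|=O\big(T^{-1}+\sqrt{A\log T}\big),\tag{3.3}$$

$$[\tilde g_i(x^+)]_+=O\big(T^{-1}+(\operatorname{dist}(x,\Phi)^2/T)^{1/3}\big).\tag{3.4}$$

*Proof.* We may assume that $T$ exceeds a large absolute constant, since otherwise the probability bound is vacuous. Let $y$ be the point where the ascent ends. Let $S_\theta$ be the flow of $\tilde g_i$, and put $\ell(\theta)=\tilde g_i(S_\theta y)$.

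*Step 1: both halves follow the same curve.* In each half, the deviations of the steps from their conditional means are martingale differences of size $O(\gamma)$. Put $\rho=T^{-9}$. By Doob's inequality, all their partial sums have norm at most $\rho/2$, except with probability $O(N\gamma^2/\rho^2)=O(T^{-2})$. We work on this event.

Apply Lemma 2.2 to the descent with steps $\tau_l=\gamma q$, and to the reversed ascent with steps $\tau_l=\gamma\hat q$. Both sequences start at $y$. Denote their total flow times by $\theta^\downarrow$ and $\theta^\uparrow$; both are at most $30T$. Each step corresponds to an interval of flow times, and throughout that interval $S_\theta y$ is within $O(T^{-4})$ of both ends of the step. In particular,

$$\|x-S_{\theta^\uparrow}y\|+\|x^+-S_{\theta^\downarrow}y\|=O(T^{-4}).\tag{3.5}$$

*Step 2: comparison of the flow times.* Define

$$H(\theta)=\int_0^\theta\frac{ds}{\ell(s)^2+\nu^2}.$$

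The function $r\mapsto\log(r^2+\nu^2)$ is $\nu^{-1}$-Lipschitz. Hence, on the interval of a step taken from a point $z$,

$$\frac{q(z)}{\ell(s)^2+\nu^2}=1+O(T^{-3}).$$

Each descent step therefore increases $H$ by $\gamma(1+O(T^{-3}))$. Each reversed ascent step increases $H$ by $\gamma(\hat q/q)(1+O(T^{-3}))$. Since $N\gamma=T$,

$$H(\theta^\downarrow)=T+O(T^{-2}),\qquad H(\theta^\uparrow)\le T+O(T^{-2}).\tag{3.6}$$

Also $H'\ge1/31$ up to time $\max(\theta^\uparrow,\theta^\downarrow)$. It follows that $\theta^\uparrow\le\theta^\downarrow+O(T^{-2})$.

Suppose first that $\tilde g_i<1/2$ at every point of the ascent. Then $\hat q=q$ along it, so the second relation in (3.6) is an equality and $|\theta^\uparrow-\theta^\downarrow|=O(T^{-2})$. In this case put $\theta_*=\theta^\downarrow$.

Otherwise $\ell(0)\ge1/2-O(T^{-4})\ge\nu$, because $\ell$ is nonincreasing. From $\ell'\ge-1$ we get $\frac d{d\theta}\arctan(\ell/\nu)\ge-\nu H'$, and so

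$$\arctan\big(\ell(\theta^\downarrow)/\nu\big)\ge\frac\pi4-\nu H(\theta^\downarrow)=\frac\pi4-\frac12-O(T^{-3})>0.$$

Thus $\ell>0$ on $[0,\theta^\downarrow]$. In this case put $\theta_*=\min(\theta^\uparrow,\theta^\downarrow)$.

In both cases,

$$\|x-S_{\theta_*}y\|=O(T^{-2}),\qquad \ell>0\ \text{ on }(\theta_*,\theta^\downarrow).\tag{3.7}$$

*Step 3: the three estimates.* Put $A=2\int_{\theta_*}^{\theta^\downarrow}\ell\,d\theta$. For $u\in\Phi$, convexity gives $\frac d{d\theta}\|S_\theta y-u\|^2\le-2\ell(\theta)$. Together with (3.5), (3.7) and the boundedness of $\mathcal D$, this proves (3.2).

Since $v^2=-\ell'$, integration by parts gives $\int_{\theta_*}^{\theta^\downarrow}(\theta-\theta_*)v^2\,d\theta\le A/2$. We use $v\le1$ where $\theta-\theta_*\le1/T$, and the Cauchy–Schwarz inequality elsewhere, to obtain

$$\int_{\theta_*}^{\theta^\downarrow}v\,d\theta\le\frac1T+\Big(\frac A2\int_{1/T}^{30T}\frac{ds}s\Big)^{1/2}.$$

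This proves (3.3).

Finally, let $r=\ell(\theta^\downarrow)$ and $\Delta=\operatorname{dist}(S_{\theta^\downarrow}y,\Phi)$. If $r\le0$, then (3.4) follows from (3.5). If $r>0$, convexity gives $v(\theta^\downarrow)\ge r/\Delta$. Since $v$ is nonincreasing, $-\ell'\ge r^2/\Delta^2$ on $[0,\theta^\downarrow]$. Hence

$$\frac T2\le H(\theta^\downarrow)\le\frac{\Delta^2}{r^2}\int_0^{\theta^\downarrow}\frac{-\ell'}{\ell^2}\,d\theta\le\frac{\Delta^2}{r^3}.$$

The distance to $\Phi$ does not increase on $[\theta_*,\theta^\downarrow]$, so $\Delta\le\operatorname{dist}(x,\Phi)+O(T^{-2})$. This proves (3.4). □

### 3.2 Almost sure convergence

We measure the error by

$$\mathcal E(x)=f(x)-f^*+2\operatorname{dist}(x,\Phi).$$

Since $f(x)-f^*\ge-\operatorname{dist}(x,\Phi)$, this quantity bounds $|f(x)-f^*|$, $\operatorname{dist}(x,\Phi)$ and every $[g_i(x)]_+$. Let $\mathcal F_j$ be generated by the samples drawn before cycle $j$.

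**Lemma 3.3.** *Under Assumptions 1 and 2, every $x^*\in X^*$ satisfies*

$$\mathbb E\Big[\|w^{j+1}-x^*\|^2+\frac{\mathcal E(w^{j+1})}{2T_j}\,\Big|\,\mathcal F_j\Big]\le\|w^j-x^*\|^2+O\Big(\frac{\kappa^2p\log T_j+\kappa^4}{T_j^2}\Big).\tag{3.8}$$

*Proof.* Write $T=T_j$ and $\Delta=\operatorname{dist}(w^j,\Phi)$. With conditional probability $1-O(pT^{-2})$, the conclusions of Lemma 3.2 hold for all $p$ echoes. On this event, let $A$ be the sum of the $p$ numbers that the lemma provides.

By (3.2), every echo starts at squared distance at most $\Delta^2+O(pT^{-2})$ from $\Phi$. By (3.3) and the Cauchy–Schwarz inequality, every echo ends within $O(p/T+\sqrt{pA\log T})$ of $w^j$. Now (3.4), Lipschitz continuity and Assumption 2 give

$$\Delta\le4\kappa\max_i[\tilde g_i(w^j)]_+=\kappa\,O\big(p/T+\sqrt{pA\log T}+(\Delta^2/T)^{1/3}\big).$$

By Young's inequality, the last term contributes at most $\Delta/2+O(\kappa^3/T)$. Therefore

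$$A\ge\Delta^2/B-O\big((p+\kappa^4)T^{-2}\big),$$

where $B=c\kappa^2p\log T\ge1$ and $c$ is an absolute constant. We sum (3.2) over the echoes, and use the boundedness of $\mathcal D$ on the exceptional event. For every $\mathcal F_j$-measurable $u\in\Phi$ this gives

$$\mathbb E[\|z^j-u\|^2|\mathcal F_j]\le\|w^j-u\|^2-\Delta^2/B+O\big((p+\kappa^4)T^{-2}\big).\tag{3.9}$$

The choice $u=\Pi_\Phi w^j$ shows that

$$\mathbb E[\operatorname{dist}(z^j,\Phi)^2|\mathcal F_j]\le\Delta^2+O\big((p+\kappa^4)T^{-2}\big).\tag{3.10}$$

For the objective step, we have

$$\begin{aligned}\mathbb E[\|w^{j+1}-x^*\|^2\,|\,\mathcal F_j,z^j]&\le\|z^j-x^*\|^2-\frac2T(f(z^j)-f^*)+\frac1{T^2}\\&\le\|z^j-x^*\|^2-\frac2T\mathcal E(z^j)+\frac{\operatorname{dist}(z^j,\Phi)^2}B+\frac{4B+1}{T^2}.\end{aligned}$$

Moreover, $\|w^{j+1}-z^j\|\le\operatorname{dist}(z^j,\Phi)+1/T$ and $\mathcal E$ is $3$-Lipschitz. Hence $\mathcal E(w^{j+1})\le4\mathcal E(z^j)+3/T$. Combining these bounds with (3.10), and with (3.9) for $u=x^*$, proves (3.8). □

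**Theorem 3.4.** *Let Assumptions 1 and 2 hold. Suppose that $\sum_jT_j^{-1}=\infty$ and $\sum_jT_j^{-2}\log T_j<\infty$, as is the case for $T_j=j+2$. Then, for every $p$ and every $w^0\in\mathcal C$, the sequence $\{w^j\}$ converges almost surely to a point of $X^*$.*

*Proof.* By (3.8) and Theorem 2.3, almost surely $\|w^j-x^*\|$ converges for every $x^*$ in a countable dense subset of $X^*$, and hence for every $x^*\in X^*$. Summing the expectations of (3.8) gives $\sum_jT_j^{-1}\mathbb E[\mathcal E(w^{j+1})]<\infty$. Thus $\liminf_j\mathcal E(w^j)=0$ almost surely. By compactness, $\{w^j\}$ has a cluster point $\hat x\in X^*$. The convergent sequence $\|w^j-\hat x\|$ must then tend to zero. □

The theorem concerns the iterates at the ends of the cycles, which occur at deterministic times. Within a cycle the iterate makes excursions that need not shrink.

### 3.3 Expected convergence rate

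Averaging the iterates would require memory, so we stop at a random time drawn in advance.

**Theorem 3.5.** *Let Assumptions 1 and 2 hold and let $T_j\equiv T$. Let $J$ be uniform on $\{1,\dots,T^2\}$ and independent of the samples. Then $w^J$ is computed in at most $3pT^{24}$ iterations, and*

$$\mathbb E[\mathcal E(w^J)]=O\Big(\frac{\kappa^2p\log T+\kappa^4}{T}\Big).$$

*Proof.* A cycle has $2pT^{22}+1$ iterations. Sum the expectations of (3.8) over $0\le j<T^2$, use $\|w^0-x^*\|\le1$, and multiply by $2/T$. □

The complexity is thus independent of $n$ and polynomial in $p$, $\kappa$ and the inverse accuracy. We have not optimized the exponent, and we do not propose the method for practical use.

## 4 The optimal rate for a single constraint

In this section $p=1$, and we drop the index $i$.

**Assumption 3.** *For all $x\in\mathcal C$, $f(x)+[g(x)]_+\ge f^*$.*

This holds if there is a Lagrange multiplier in $[0,1]$. It also holds under Assumptions 1 and 2 after $F$ is divided by $\kappa$.

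### 4.1 A two-sample method

The logarithmic barrier function $f-\mu\log(\mu-g)$ has the subgradient $f'+\mu g'/(\mu-g)$. Estimating such a quotient is what requires large batches in [11]. Multiplying by $\mu-g$ removes the quotient and gives the iteration

$$x^{k+1}=\Pi_{\mathcal C}\Big(x^k-\alpha\big[(\mu_k-G(x^k,\xi^k))F'(x^k,\eta^k)+\mu_kG'(x^k,\eta^k)\big]\Big),\tag{4.1}$$

where $\xi^k$ and $\eta^k$ are independent. For $p$ constraints this device would multiply $p$ slacks and need $p+1$ samples, which the echo method avoids.

**Theorem 4.1.** *Let Assumptions 1 and 3 hold, and let $\epsilon\in(0,1)$ and $L\ge1$. Put*

$$J=\lceil\log_2(50/\epsilon)\rceil,\qquad\alpha=\frac{\epsilon^2}{20000JL},\qquad K=\Big\lceil\frac{150J}{\alpha\epsilon^2}\Big\rceil.$$

*Let $\mu_k^{-2}$ be affine in $k$, with $\mu_0=3$ and $\mu_K=\epsilon$. Then, for every $x^0\in\mathcal C$, with probability at least $1-JK(3/4)^{2L}$,*

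$$g(x^K)\le\epsilon,\qquad f(x^K)-f^*\le\epsilon\big(3+\log(1+1/\epsilon)\big).$$

The proof is in Appendix A. A choice $L=O(\log(2/(\epsilon\delta)))$ gives confidence $1-\delta$ and error $\tilde O(K^{-1/4})$.

### 4.2 Lower bounds

Write $e(x)=\max\{f(x)-f^*,g(x)\}$.

**Proposition 4.2.** *There are two problems satisfying Assumptions 1 and 3 such that, for every $K$, every method (1.2) with $m=1$ has $\mathbb E[e(x^K)]\ge1/4$ on one of them.*

*Proof.* Let $\mathcal C=[0,1]$, let $I$ be a fair bit, and let $\omega\in\{0,1\}$. Put $F=-Ix$ and $G=Ix-(1-I)\omega$, so that $e(x)=|x-\omega|/2$. If $I=0$, both subgradients vanish. If $I=1$, the oracle does not depend on $\omega$. Hence the law of $x^K$ does not depend on $\omega$, and the two expected errors sum to $1/2$. □

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For all $m,K\ge1$ there are two problems with affine data and a common set $\mathcal C$, satisfying Assumptions 1 and 3, such that every method (1.2) with batch size $m$ has*

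$$\mathbb E[e(\hat x)]\ge\frac{c}{mK^{1/4}}$$

*on one of them. Here $x^0\in\mathcal C$ is arbitrary, and $\hat x$ is any convex combination of $x^0,\dots,x^K$ with prescribed coefficients.*

The proof is in Appendix B. For comparison, apply the saddle point method of [8] to $f+\lambda g$ on $\mathcal C\times[0,2]$. Its iteration stores one scalar besides $x$, and its averaged iterate satisfies $\mathbb E[f(\hat x)+2[g(\hat x)]_+-f^*]=O(K^{-1/2})$. Under Assumption 3 this bounds $\mathbb E[e(\hat x)]$.

Theorem 4.3 concerns methods that project at every iteration. The error bound constants of its problems grow with $K$, so it does not settle the rate for fixed $\kappa$.

## 5 Conclusion

The running averages of PSG can be removed without enlarging the batch beyond three samples, however many constraints there are. Memory does affect speed: for one constraint and the form (1.2), its absence changes the optimal exponent from $1/2$ to $1/4$. We do not know the optimal exponent for several constraints, or whether two samples suffice in that case.

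## Appendix A Proof of Theorem 4.1

Fix $x^*\in X^*$. Define the convex function

$$\Psi_k(x)=\frac{f(x)-f^*}{\mu_k}-\log\Big(1-\frac{g(x)}{\mu_k}\Big)$$

for $x\in\mathcal C$ with $g(x)<\mu_k$, and let $\Psi_k=+\infty$ elsewhere. The sets $Q_k^j=\{\Psi_k\le1+j/J\}$, $0\le j\le J$, are closed and convex, and contain $x^*$. Also $x^0\in Q_0^0$, because $\frac13+\log\frac32<1$.

The choice of $K$ gives

$$h_k:=1-\mu_{k+1}/\mu_k\le\alpha\mu_k^2/(300J)\le\alpha.$$

By convexity of $f$ and $g$,

$$u\in Q_k^j\quad\Longrightarrow\quad u+h_k(x^*-u)\in Q_{k+1}^j.\tag{A.1}$$

Put $\Delta_k^j=\operatorname{dist}(x^k,Q_k^j)$, so that $\Delta_k^0\le1$. Let $\tau$ be the first $k\le K$ with $\Delta_k^j>2^{-j}$ for some $1\le j\le J$, and let $\tau=\infty$ if there is none.

Let $k<\tau$. Every $u\in Q_k^J$ has $f(u)-f^*\ge-\mu_k$ by Assumption 3, and therefore $\mu_k-g(u)\ge\exp(-3)\mu_k$. Since $\Delta_k^J\le\epsilon/50$, we obtain

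$$s_k:=\mu_k-g(x^k)\ge\mu_k/50.\tag{A.2}$$

Let $d^k$ be the bracket in (4.1). Then $\|d^k\|\le7$, and its conditional mean $\bar d^k$ belongs to $s_k\mu_k\,\partial\Psi_k(x^k)$.

Now let $k<\min(\tau,K)$ and $j\ge1$, and write $\Delta=\Delta_k^j$. If $\Delta\le2^{-j-1}$, then (A.1) gives $\Delta_{k+1}^j\le\Delta+8\alpha\le\frac34\,2^{-j}$.

Suppose instead that $\Delta>2^{-j-1}$. Since $\Delta_k^{j-1}\le2^{1-j}$, the point one quarter of the way from $x^k$ to its projection on $Q_k^{j-1}$ is not in $Q_k^j$. Convexity then gives $\Psi_k(x^k)>1+j/J+1/(3J)$. For $u=\Pi_{Q_k^j}x^k$ it follows that

$$\langle\bar d^k,x^k-u\rangle\ge\frac{s_k\mu_k}{3J}\ge\frac{\mu_k^2}{150J}.$$

By (A.1) and $\Delta\le1/2$,

$$(\Delta_{k+1}^j)^2\le\Delta^2-2\alpha\langle d^k,x^k-u\rangle+h_k+64\alpha^2.$$

We use $t^L\le\exp(L(t-1))$ and Hoeffding's lemma, noting that $|\langle d^k,x^k-u\rangle|\le7\Delta$. With $\mathbb E_k$ denoting expectation given the past,

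$$\mathbb E_k\Big[\big(\Delta_{k+1}^j/\Delta\big)^{2L}\Big]\le\exp\Big(\frac L{\Delta^2}\Big[-\frac{\alpha\mu_k^2}{75J}+h_k+64\alpha^2+98L\alpha^2\Big]\Big)\le1.$$

In both cases, $W_k^j=(2^j\Delta_k^j)^{2L}$ satisfies $\mathbb E_k[W_{k+1}^j]\le W_k^j+(3/4)^{2L}$. Since $W_0^j=0$,

$$\mathbb P(\tau\le K)\le\sum_{j=1}^J\mathbb E[W^j_{\tau\wedge K}]\le JK(3/4)^{2L}.$$

If $\tau>K$, then (A.2) gives $g(x^K)\le\epsilon$. Moreover, $x^K$ is within $\epsilon/50$ of a point $u\in Q_K^J$, and such a point has $f(u)-f^*\le\epsilon(2+\log(1+1/\epsilon))$. □

## Appendix B Proof of Theorem 4.3

*The two problems.* Let $\epsilon=c_1/(mK^{1/4})$ for a small absolute constant $c_1$, and let $\omega=\pm1/2$. The dimension $n$ will be large in terms of $m$ and $K$. Write $y=2\sqrt n\,x$ and $\bar y=\frac1n\sum_jy_j$, and take $\mathcal C=\{x:y\in[-1,1]^n\}$.

A sample is $\xi=(I,B,R,V)$, where $I$ is a fair bit. Given $I$, the following variables are independent:

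- $R_1,\dots,R_n$ are signs with mean $\epsilon/2$;
- $V_1,\dots,V_n$ are signs with mean $\epsilon I$;
- $B$ is uniform on $[-2,2]$ if $I=0$, and has density $\varphi(b)=[1-|b|]_+$ if $I=1$.

Set

$$F=-\frac1{4n}\sum_jR_jy_j,\qquad G=\frac14\Big(B+\frac1n\sum_jV_jy_j-\epsilon\omega I\Big).$$

Then $g=\frac\epsilon8(\bar y-\omega)=f^*-f$. Assumptions 1 and 3 hold, and $e(x)=\frac\epsilon8|\bar y-\omega|$.

*One coordinate.* Fix a coordinate $j$ and denote its value at time $k$ by $Y_k$. Let $v^k$ list the $m$ triples $(4G,R_j,V_j)$ sampled at time $k$. Then

$$Y_{k+1}=\Pi_{[-1,1]}\big(Y_k+X_k(v^k)\big),$$

where $X_k$ is $\sum_r(a_{k,r}R_{r,j}-b_{k,r}V_{r,j})$ truncated to $[-2,2]$. The function $X_k$ changes sign when all $2m$ signs are reversed.

Given the past, $4G=B+tI+\zeta$, where $t=\epsilon(\bar y-\omega)$ and $\zeta=\frac1n\sum_l(V_l-\epsilon I)y_l$. We have $|t|\le2\epsilon$ and $\mathbb E[\zeta^2]\le1/n$. Both densities of $B$ have bounded variation. Hence deleting $\zeta$ changes the law of $v^k$ by $O(m/\sqrt n)$ in total variation.

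After this deletion, $v^k$ has a product law $P_t$. With respect to Lebesgue measure and fair signs, each triple $(z,s,s')$ has density

$$\Big[\frac18+\frac12\varphi(z-t)(1+\epsilon s')\Big]\Big(1+\frac{\epsilon s}2\Big),\qquad|z|\le2.$$

Let $U$ be the product law obtained by putting $\epsilon=t=0$. The density of each of its factors is at least $1/8$, and $\varphi$ is Lipschitz. Expanding the product gives

$$\frac{dP_t}{dU}=1+\Lambda_t+\Lambda+O(m^2\epsilon^2).$$

Here $\Lambda_t$ does not depend on the signs, $\Lambda$ does not depend on $t$, and both are $O(m\epsilon)$. By oddness, $\mathbb E_U[X_k]=\mathbb E_U[X_k\Lambda_t]=0$. With $\sigma_k^2=\mathbb E_U[X_k^2]\le4$, we conclude for small $c_1$ that

$$|\mathbb E_{P_t}X_k-\mathbb E_{P_0}X_k|=O(m^2\epsilon^2\sigma_k),\quad\int X_k^2\,d|P_t-P_0|=O(m\epsilon\sigma_k^2),\quad\operatorname{Var}_{P_0}X_k\ge\frac{\sigma_k^2}2.\tag{B.1}$$

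*Coupling.* Given the past, couple $v^k$ maximally with a variable $\tilde v^k$ of law $P_0$. The $\tilde v^k$ are then independent. Let $\tilde Y_k$ be the projected walk started at $Y_0$ with increments $X_k(\tilde v^k)$. Its law does not depend on $\omega$.

Let $k_0$ be the largest index with $\sum_{k_0\le k<K}\sigma_k^2\ge2^{14}$, or $k_0=0$ if there is none. In either case this sum is at most $2^{14}+4$. Let $\hat Y$ have the same increments as $\tilde Y$, but start from $Y_{k_0}$ at time $k_0$.

Put $D_k=X_k(v^k)-X_k(\tilde v^k)$. The projection is monotone and nonexpansive, so $[Y_{k+1}-\hat Y_{k+1}]_+\le[Y_k-\hat Y_k+D_k]_+$, and likewise with the signs reversed. Hence

$$|Y_K-\hat Y_K|\le\max_{k_0\le l<K}\Big|\sum_{l\le k<K}D_k\Big|.$$

By (B.1), the conditional mean of $D_k$ is $O(m^2\epsilon^2\sigma_k+m/\sqrt n)$, and its conditional second moment is $O(m\epsilon\sigma_k^2+m/\sqrt n)$. The Cauchy–Schwarz and Doob inequalities give

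$$\mathbb E|Y_K-\hat Y_K|=O\Big(m^2\epsilon^2\sqrt K+\frac{Km}{\sqrt n}+\Big(m\epsilon+\frac{Km}{\sqrt n}\Big)^{1/2}\Big)\le\frac18$$

for small $c_1$ and large $n$, uniformly over all methods.

*Loss of the earlier history.* If $k_0=0$, then $\hat Y=\tilde Y$. Otherwise, the two walks have merged by the time a partial sum of their common increments reaches absolute value $2$, because by then both have been pushed to the same endpoint. Let $\pi$ be the probability that no partial sum does so.

Consider the difference of two independent copies of these partial sums. It stays below $4$ in absolute value with probability at least $\pi^2$. Its increments are independent, centered and bounded by $4$, and their total variance is at least $2^{14}$ by (B.1).

Kolmogorov's converse inequality [10, Chapter IV, §2] states that a walk with independent centered increments bounded by $b$ and total variance $\Sigma$ stays below $a$ in absolute value with probability at most $(a+b)^2/\Sigma$. Thus $\pi^2\le64/2^{14}$, and $\mathbb E|\hat Y_K-\tilde Y_K|\le2\pi\le1/8$.

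*Conclusion.* We have shown that $|\mathbb EY_K-\mathbb E\tilde Y_K|\le1/4$. The same argument applies to every coordinate and every time $k\le K$. Hence the means of $\bar y$ at $\hat x$ under the two problems differ by at most $1/2$. The two values of $\omega$ differ by $1$, so $\mathbb E|\bar y-\omega|\ge1/4$ for one of them. For that problem, $\mathbb E[e(\hat x)]\ge\epsilon/32$. □
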